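# How sure can a mixture be? Sharp limits on prior information about the number of clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture priors are often built by normalizing independent positive jumps, whose law is then tuned to express an opinion on the number of clusters. We ask how precise this opinion can be. For a Normalized Independent Finite Point Process with $M$ components and $n$ observations, we prove that the prior probability of exactly $k$ clusters is at most $C/\sqrt{\min\{k,\,n-k+1,\,M-k+1\}}$, whatever the jump law. This order is optimal. We also find the sharp constant when $1\ll k\ll n$ and $k/M$ stays away from one. For sparse mixtures, and for normalized completely random measures, the largest possible probability is asymptotic to $\{2\pi(2\sqrt3-3)k\}^{-1/2}$. Dirichlet weights are optimal among jumps whose logarithm is unimodal, but a mixture of two Gamma densities can more than halve the limiting variance.

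## 1 Introduction

In a mixture model the observations are drawn from
$$\sum_{i=1}^M w_i\,F(\cdot\mid\tau_i),$$
and a sample of size $n$ visits a random number $K\le M$ of the components. The visited components are the clusters. Argiento and De Iorio (2019) put the distinction between $M$ and $K$ at the centre of their theory of *Normalized Independent Finite Point Processes* (Norm-IFPP). In this class the weights are normalized i.i.d. jumps with an arbitrary density $h$. Gamma jumps give the symmetric Dirichlet weights used in sparse finite mixtures (Malsiner-Walli et al., 2016).

Prior knowledge usually concerns $K$, so the induced law of $K$ has received much attention. For the Dirichlet process it goes back to Antoniak (1974), and Lee (2026) gives a recent account of its calibration. Lijoi et al. (2007) show that other normalized measures make it flatter. Frühwirth-Schnatter et al. (2021) and Greve et al. (2022) compute it for finite Dirichlet mixtures. Page et al. (2023) observe that it is hard to make a symmetric Dirichlet prior favour a chosen value of $K$, and for this reason they give up symmetry.

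The Norm-IFPP class seems to offer another remedy, since a whole density is available in place of one parameter. Can a well-chosen $h$ say that there are $M$ components and that exactly $k$ of them will be seen? If not, how close can it come?

### 1.1 Contribution of this work

We show that no $h$ can locate $K$ more precisely than the square root of its distance from the nearest of $1$, $n$ and $M$. For large $n$, any prior on $K$ can be imitated at that resolution. We then solve the extremal problem asymptotically. The optimal jumps live on two widely separated scales, and in the sparse case their limiting variance is $2\sqrt3-3\approx0.464$ times that of the Dirichlet prior.

The works above treat particular parametric families, and we know of no earlier bound that is uniform in the jump law. The closest general result is the local limit theorem of Hwang and Janson (2008) for fixed weights. It does not suffice here, because $K$ can be almost constant given the weights. The uncertainty must then come from the jumps, on which we make no tail or regularity assumption.

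Our main tool is an identity for the effect of deleting one cluster, in the classical Poisson embedding (Karlin, 1967). Deriving anti-concentration from a small perturbation of the model is a known strategy; see Röllin and Ross (2015) and Chatterjee (2019). Here it yields the exact constant, because a deletion lowers $K$ by at most one.

Section 2 fixes notation. Sections 3 and 4 state the universal bound and the sharp constant. Section 5 covers random and infinite $M$, Section 6 compares specific jump laws, and Section 7 concludes. Proofs are in the Appendix.

## 2 Clusters of a Norm-IFPP

Let $S_1,\dots,S_M$ be i.i.d. with density $h$ on $(0,\infty)$, and put $T=\sum_iS_i$ and $w_i=S_i/T$. Given the weights, draw $n$ labels independently from $\mathbf w$, and let $K$ be the number of distinct labels. Corollary 1 of Argiento and De Iorio (2019) gives an integral formula for
$$p_k^\star=\Pr(K=k).$$
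Unless stated otherwise, $M$ is fixed. For $1\le k\le\min(n,M)$ we write
$$d=\min\{k,\;n-k+1,\;M-k+1\}.$$
The standard normal density and distribution function are $\phi$ and $\Phi$.

We use the following results of Hwang and Janson (2008, Theorems 2.3 and 2.4, Lemma 4.1 and Proposition 4.3). Put $x_i=nw_i$ and
$$\mu=\sum_i(1-e^{-x_i}),\qquad \sigma^2=\sum_ie^{-x_i}(1-e^{-x_i})-\frac1n\Big(\sum_ix_ie^{-x_i}\Big)^2 .$$
With absolute implied constants, $\mathbb E(K\mid\mathbf w)=\mu+O(1)$ and $\operatorname{Var}(K\mid\mathbf w)=\sigma^2+O(1)$. Moreover,
$$\Pr(K=k\mid\mathbf w)=\frac1\sigma\,\phi\Big(\frac{k-\mu}{\sigma}\Big)+O(\sigma^{-2}),\tag{1}$$
$$\sigma^2\asymp\min\Big\{\sum_{x_i\le1}x_i+\sum_{x_i>1}e^{-x_i},\ \ \sum_{x_i\le1}x_i^2+\sum_{x_i>1}x_i\Big\}.\tag{2}$$

## 3 A Universal Bound

**Theorem 1.** *There is an absolute constant $C$ such that, for all $h$, $M$, $n$ and $1\le k\le\min(n,M)$,*
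$$p_k^\star\le C/\sqrt d .$$

*Proof:* See Appendix A.2. ∎

Exchangeability of the weights alone implies no such bound. Equal weights on $k$ randomly chosen components give $p_k^\star\to1$ as $n\to\infty$.

Averaging Theorem 1 over $M$ and $h$ gives a statement about the number $M^{(na)}=M-K$ of non-allocated components.

**Corollary 1.** *Let $(M,h)$ have any joint prior. For $1\le j\le\min\{k,n-k+1\}$,*
$$\Pr(K=k,\ M^{(na)}\ge j)\le C/\sqrt j .$$

So, when $k$ and $n-k$ are large, a Norm-IFPP can be confident that $K=k$ only if it is confident that $M$ is close to $k$. On coarser scales there is no restriction.

**Proposition 1.** *For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Let $M\ge1$ and let $J$ have any law on $\{1,\dots,M\}$. For all large $n$ there are a density $h$ and a coupling of $K$ with $J$ such that*
$$\Pr\Big(|K-J|>C_\varepsilon\sqrt{\min\{J,M-J+1\}}\Big)\le\varepsilon .$$

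*Proof:* See Appendix A.3. ∎

## 4 The Most Concentrated Prior

We now let the three integers vary together, with
$$k\to\infty,\qquad k/n\to0,\qquad k/M\to\beta\in[0,1).\tag{3}$$
Sparse mixtures correspond to $\beta=0$. Define
$$\ell_\beta(g)=\frac{1-\beta}{\beta}\log\frac{1-\beta g}{1-\beta}\quad(\beta>0),\qquad \ell_0(g)=1-g,$$
$$V_\beta(f,g)=(1-\beta)(1-2f)+f^2\Big(\frac1g-\beta\Big),$$
$$v(\beta)=\inf\{V_\beta(f,g):\ 0<g\le1,\ 0\le f\le\ell_\beta(g)\}.\tag{4}$$
Here $f$ stands for the proportion of clusters that are singletons, and $g$ for the proportion that are large.

**Theorem 2.** *Under (3), for every $y>0$,*
$$\sup_h\,p_k^\star\sim\frac1{\sqrt{2\pi v(\beta)k}},\qquad \sup_h\,\Pr\big(|K-k|\le y\sqrt k\big)\to2\Phi\Big(\frac y{\sqrt{v(\beta)}}\Big)-1 .$$
*Both suprema are asymptotically attained by mixtures of two Gamma densities. Moreover,*
$$v(0)=2\sqrt3-3,\qquad (2\sqrt3-3)(1-\beta)\le v(\beta)<1-\beta .$$

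*Proof:* See Appendix A.4. ∎

By Fatou's lemma, any sequence of priors calibrated to $\mathbb EK=k$ therefore satisfies $\liminf\operatorname{Var}(K)/k\ge v(\beta)$.

When $\beta=0$ the optimum is at $g=1/\sqrt3$ and $f=1-g$. About $gk$ jumps are large and nearly equal. The others are tiny and together produce about $fk$ singletons. An extra large jump adds one cluster, but it also increases $T$, which removes $f/g=\sqrt3-1$ singletons on average. Normalization thus cancels most of the noise in the number of large jumps, while the singletons bring noise of their own. The total variance is $\{g(1-f/g)^2+f\}k=(2\sqrt3-3)k$.

## 5 Special Choices of the Prior on $M$

The closed-form updates of Argiento and De Iorio (2019) use a Poisson or Negative Binomial law for $M-1$, with $h$ not depending on $M$. Let $\mathcal C$ consist of these priors, of the normalized homogeneous completely random measures (Regazzini et al., 2003), and of all mixtures of them.

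**Corollary 2.** *There is an absolute constant $C'$ such that every prior in $\mathcal C$ satisfies $p_k^\star\le C'/\sqrt{\min\{k,n-k+1\}}$. If $k\to\infty$ and $k/n\to0$, then*
$$\sup_{\mathcal C}\,p_k^\star\sim\frac1{\sqrt{2\pi(2\sqrt3-3)k}}\approx\frac{0.586}{\sqrt k}.$$
*The same holds for the supremum over the shifted Poisson priors alone, or over the normalized completely random measures alone.*

*Proof:* See Appendix A.5. ∎

For comparison, the Dirichlet process with $\mathbb EK=k$ gives $p_k^\star\sim(2\pi k)^{-1/2}\approx0.399/\sqrt k$.

## 6 Important Examples

### 6.1 Finite Dirichlet process

By concavity, any weights on $M$ components satisfy $\mathbb EK\le M\{1-(1-1/M)^n\}$. Throughout the interior of this range, Gamma jumps attain the order in Theorem 1.

**Proposition 2.** *Let $k$ be an integer with $1<k<M\{1-(1-1/M)^n\}$. There is $\gamma>0$ such that $\mathrm{Gamma}(\gamma,1)$ jumps give $\mathbb EK=k$. Then $K$ is distributed as a sum of independent Bernoulli variables, and*
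$$\operatorname{Var}K\le k(1-k/M),\qquad p_k^\star\ge\frac1{7\sqrt d}.$$

*Proof:* See Appendix A.6. ∎

### 6.2 Jumps with a single scale

Let $\mathcal U$ be the set of densities for which $s\,h(s)$ is unimodal, that is, for which $\log S_1$ has a unimodal density.

**Theorem 3.** *If the suprema in Theorem 2 are restricted to $h\in\mathcal U$, both limits hold with $1-\beta$ in place of $v(\beta)$. They are attained by the priors of Proposition 2.*

*Proof:* See Appendix A.7. ∎

The class $\mathcal U$ contains all four parametric families of Argiento and De Iorio (2019).

- For Gamma and uniform jumps this is immediate.
- The logarithm of a positive stable variable is self-decomposable (Shanbhag and Sreehari, 1977), hence unimodal (Yamazato, 1978).
- Bessel jumps have $s\,h(s)\propto e^{-\lambda s}I_\alpha(s)$ with $\lambda\ge1$. At a stationary point, Bessel's equation gives $s^2(\log I_\alpha)''=\alpha^2-\lambda s-(\lambda^2-1)s^2$. The right side is strictly decreasing, so no local minimum can follow a local maximum.

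None of these families improves on the Dirichlet prior under (3). The Gamma mixtures that the same authors propose as an approximation device do improve on it, by Theorem 2.

## 7 Conclusions

The jump law can give the prior on $K$ any coarse shape, but it cannot remove fluctuations of order $\sqrt d$. A sharper opinion must be expressed through the prior on $M$, or through jumps that are not i.i.d., as in Page et al. (2023).

We have not computed the constant $C$, so Theorem 1 gives no numerical bound for small $k$. When $k$ is proportional to $n$, we have determined the order of the supremum but not its constant.

## A Appendix: Proofs

### A.1 A deletion inequality

In this subsection $k\to\infty$, $k/n\to0$ and $k/M\to\beta\in[0,1]$, while $h$ varies arbitrarily. We seek asymptotic upper bounds for $\Pr(|K-k|\le y\sqrt k)$ with $y\ge0$ fixed, so we may pass to subsequences freely. Put
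$$r=\lceil k^{9/10}\rceil,\quad m=M-r,\quad t_0=1-k^{-1/10},\quad t_1=1+k^{-1/10},\quad L=\frac{n/k}{\log(n/k)} .$$

*Removing the tail.* Condition on the $r$ largest jumps and call the smallest of them $b$. The other $m$ jumps are then i.i.d. from $h$ restricted to $(0,b)$. A probability is at most the supremum of its conditional versions, and rescaling the jumps does not affect $K$.

It therefore suffices to treat the following model: $S_1,\dots,S_m$ are i.i.d. with a density $\tilde h$ on $(0,b)$, the jumps $S_{m+1},\dots,S_M\ge b$ are constants, and $\mathbb ET=n$. In this model $b\le n/r$ and $\operatorname{Var}T\le bn\le n^2/r$.

*Poisson embedding.* Given the jumps, let $N_i(\cdot)$ be independent Poisson processes with rates $S_i$. Let $U$ be the time of the $n$th arrival overall. This is the latent variable $U_n$ of Argiento and De Iorio (2019). With $A(t)=\#\{i:N_i(t)\ge1\}$, we can take $K=A(U)$.

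For $t\le2$, the sum $\sum_iN_i(t)$ has mean $nt$ and variance at most $6n^2/r$. Chebyshev's inequality gives
$$\Pr(U\notin(t_0,t_1])+\Pr(T<t_0n)=O(k^{-7/10}).\tag{A.1}$$

The variable $A(t)$ is a sum of independent indicators, so its variance is at most its mean. By concavity, $\mathbb EA(t_0)\le\mathbb EA(t_1)\le(t_1/t_0)\mathbb EA(t_0)$. Suppose that $\mathbb EA(t_0)/k$ has a limit in $[0,\infty]$ other than $1$. Then (A.1) and Chebyshev's inequality give $\Pr(|K-k|\le y\sqrt k)=O(k^{-7/10})$, which is stronger than every bound we claim. Hence we assume from now on that
$$\mathbb EA(t_0)\sim\mathbb EA(t_1)\sim k.\tag{A.2}$$

Let $R=\sum_{i\le M}S_i\mathbb I\{N_i(t_0)=0\}$. Since $xe^{-x}\le1-e^{-x}$ and $x^2e^{-x}\le2(1-e^{-x})$, both $\mathbb ER$ and $\operatorname{Var}R$ are $O(k)$. Along a subsequence, define
$$f=\lim\frac{\mathbb ER}k,\qquad g=\lim\frac mk\,\mathbb E\big(1-e^{-t_0S_1};\,S_1>L\big).$$

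**Lemma 1.** *We have $f\le1-g$. If $\beta<1$, then $f\le\ell_\beta(g)$.*

*Proof.* The constant jumps contribute $O(r)=o(k)$ to $\mathbb ER$ and to $\mathbb EA(t_0)$. Jumps above $L$ contribute $o(k)$ to $\mathbb ER$, by (A.2) and because $x/(e^x-1)\to0$ as $x\to\infty$. For the remaining jumps we use, with $x=t_0S_1$,
$$xe^{-x}\le e^{-\lambda}(1-e^{-x})+(e^{-\lambda}+\lambda-1)e^{-x},$$
which restates $1+x-\lambda\le e^{x-\lambda}$. The choice $\lambda=0$ gives $f\le1-g$.

If $0<\beta<1$, we also use $m\mathbb Ee^{-t_0S_1}\le M-\mathbb EA(t_0)$ and obtain
$$f\le e^{-\lambda}(1-g)+(e^{-\lambda}+\lambda-1)\frac{1-\beta}\beta .$$
The right side equals $\ell_\beta(g)$ when $e^\lambda=(1-\beta g)/(1-\beta)$. ∎

Let $X$ be the number of distinct labels among the first $n$ arrivals in $[0,t_1]$, or among all of them if there are fewer than $n$. By (A.1), $\Pr(X\ne K)=O(k^{-7/10})$. Write $p(x)=\Pr(X=x)$ and $\bar p=\max_xp(x)$.

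Fix $a\in[0,1]$. For $i\le m$ put
$$\chi_i=\mathbb I\{N_i(t_0)\ge1\}\big(\mathbb I\{S_i\le L\}+a\,\mathbb I\{S_i>L\}\big),\qquad Z_i=\mathbb I\{N_i(t_1)=0\},$$
and define
$$W=\sum_{i\le m}\Big(\chi_i-\frac{\mathbb E\chi_1}{\mathbb EZ_1}Z_i\Big),\qquad D=1-g+a(g-f).$$
The summands of $W$ are i.i.d. and centred. Since $\chi_iZ_i=0$,
$$\operatorname{Var}W=m\mathbb E\chi_1^2+\frac{(m\mathbb E\chi_1)^2}{m\mathbb EZ_1},\qquad\text{where } m\mathbb EZ_1=M-k+o(k).\tag{A.3}$$

**Lemma 2.** *There are numbers $\theta_0,\theta_1,\ldots\ge0$ with*
$$\sum_{j\ge1}j^2\theta_j=O(k^{6/5}),\qquad \theta_0-\sum_{j\ge1}\theta_j\ge(D-o(1))k,$$
*such that, uniformly over integers $x$,*
$$\theta_0\,p(x)-\sum_{j\ge1}\theta_j\,p(x+1-j)\le\mathbb E(W;X\ge x)+O\big(k^{9/10}\bar p+k^{3/10}\big).\tag{A.4}$$
*In particular, taking $x$ to be a mode of $X$,*
$$(D-o(1))\,k\,\bar p\le\mathbb EW^++O(k^{3/10}).\tag{A.5}$$

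*Proof.* For $i\le m$, let $X^{(i)}$ be the value of $X$ recomputed after erasing all arrivals of component $i$. It is independent of $(S_i,N_i)$ and equals $X$ when $Z_i=1$. Hence
$$\mathbb E(\chi_i;X^{(i)}\ge x)=\frac{\mathbb E\chi_1}{\mathbb EZ_1}\,\mathbb E(Z_i;X\ge x).$$
Summing over $i$ gives the exact identity
$$\sum_{i\le m}\mathbb E\Big[\chi_i\big(\mathbb I\{X\ge x\}-\mathbb I\{X^{(i)}\ge x\}\big)\Big]=\mathbb E(W;X\ge x).\tag{A.6}$$
We bound its left side from below.

Let $\mathcal F$ be the $\sigma$-field generated by the jumps and by the times and labels of the first $n$ arrivals. Put
$$\mathcal E=\{t_0<U\le t_1,\ T\ge t_0n,\ R\le\mathbb ER+r\},\qquad \omega=\frac{\mathbb ER+r}{t_0n-b}.$$
Then $\mathcal E\in\mathcal F$ and $\Pr(\mathcal E^c)=O(k^{-7/10})$. Also $\omega n/k\to f$, so $\omega\to0$. On $\mathcal E$, the variables $X$ and $\chi_i$ are determined by $\mathcal F$.

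On $\mathcal E\cap\{\chi_i>0\}$, erasing component $i$ removes one label and admits at most $N_i(U)$ later arrivals. Thus $X^{(i)}=X-1+\xi_i$ with $\xi_i\ge0$, and
$$\mathbb I\{X\ge x\}-\mathbb I\{X^{(i)}\ge x\}=\mathbb I\{X=x\}-\sum_{j\ge1}\mathbb I\{X=x+1-j\}\,\mathbb I\{\xi_i\ge j\}.$$

Given $\mathcal F$, the successive labels other than $i$ that arrive after $U$ are i.i.d. Such a label can be new only if its component was empty at time $t_0$, which has probability $R/(T-S_i)\le\omega$. Let $B_j(N)=\Pr\{\mathrm{Bin}(N,\omega)\ge j\}$. On the same event,
$$\Pr(\xi_i\ge j\mid\mathcal F)\le B_j(N_i(U))\le B_j(N_i(t_1)).$$

For $j\ge0$ define $\Theta_j=\sum_{i\le m}\chi_iB_j(N_i(t_1))$ and $\theta_j=\mathbb E\Theta_j$. The left side of (A.6) is at least
$$\mathbb E(\Theta_0;X=x)-\sum_{j\ge1}\mathbb E(\Theta_j;X=x+1-j)-2\,\mathbb E(\Theta_0;\mathcal E^c).\tag{A.7}$$
Each $\Theta_j$ is a sum of independent variables with values in $[0,1]$, so $\operatorname{Var}\Theta_j\le\theta_j$. Also $\theta_0/k\to1-g+ag$. By the Cauchy–Schwarz inequality, the last term of (A.7) is $O(k^{3/10})$. For the same reason, replacing each $\Theta_j$ by $\theta_j$ in the other terms costs at most $\sqrt{\bar p}\,\sum_{j\ge0}\sqrt{\theta_j}$.

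Given $S_1$, a $\mathrm{Bin}(N_1(t_1),\omega)$ variable is Poisson with mean $\lambda_1=\omega t_1S_1$. We have $\lambda_1\le\omega t_1b=O(k^{1/10})$ and $m\mathbb E\lambda_1=O(k)$. The third Poisson moment then gives
$$\sum_{j\ge1}j^2\theta_j\le m\,\mathbb E(\lambda_1+3\lambda_1^2+\lambda_1^3)=O(k^{6/5}).$$
Hence $\sum_{j\ge0}\sqrt{\theta_j}=O(k^{3/5})$, again by Cauchy–Schwarz. Since $k^{3/5}\sqrt{\bar p}\le k^{9/10}\bar p+k^{3/10}$, inequality (A.4) follows.

Finally,
$$\sum_{j\ge1}\theta_j=\omega m\,\mathbb E\{\chi_1N_1(t_1)\}\le\omega t_1\{an+m\mathbb E(S_1;S_1\le L)\}.$$
Here $m\mathbb E(S_1;S_1\le L)\le L\,\mathbb EA(t_0)/(1-e^{-t_0L})=o(n)$. So $\sum_{j\ge1}\theta_j\le(af+o(1))k$, which completes the proof. ∎

### A.2 Proof of Theorem 1

Suppose the claim fails. Then $\sqrt d\,p_k^\star\to\infty$ along some sequence, and so $d\to\infty$. We may assume that $k/M\to\beta\in[0,1]$, and that either $k/n\to0$ or $k\ge\kappa n$ for a fixed $\kappa>0$.

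*Case $k/n\to0$.* We work in the model of Appendix A.1 and first show that we may assume $m\mathbb EZ_1\ge(M-k)/3$. For $\beta<1$ this follows from (A.3).

For $\beta=1$, let $\psi(t)=\mathbb Ee^{-tS_1}$. The number $M-A(t_0)$ of empty components has mean and variance at most $M\psi(t_0)$. If $M\psi(t_0)\le(M-k)/2$, then
$$\Pr(K=k)\le\Pr(U\le t_0)+\Pr\{M-A(t_0)\ge M-k\}\le O(k^{-7/10})+\frac2{M-k},$$
which is $o(d^{-1/2})$. Otherwise $\psi(t_0)>(M-k)/(2M)\ge1/(2M)$, and Jensen's inequality gives
$$\mathbb EZ_1=\psi(t_1)\ge\psi(t_0)^{t_1/t_0}\ge\psi(t_0)\,(2M)^{-(t_1-t_0)/t_0}\ge(1-o(1))\frac{M-k}{2M}.$$
Since $m\sim M$, this proves the reduction.

By (A.3), $\operatorname{Var}W=O(k+k^2/(M-k))=O(k^2/d)$. Take $a=1/2$, so that $D\ge1/2$ by Lemma 1. Then (A.5) gives $\bar p=O(d^{-1/2})$, a contradiction.

*Case $k\ge\kappa n$.* We bound $\Pr(K=k\mid\mathbf w)$ uniformly in $\mathbf w$. Suppose first that $|\mu-k|>d/2$. If $\sigma^2\ge d$, then (1) gives the bound $O(d^{-1/2})$. If $\sigma^2<d$, Chebyshev's inequality gives $O(1/d)$.

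Suppose now that $|\mu-k|\le d/2$. The second expression in (2) is at least
$$\sum_i(x_i-1+e^{-x_i})=n-\mu\ge d/2-1.$$
At most $k/4$ of the $x_i$ exceed $4/\kappa$. Since $\mu\ge k/2$, the others contribute at least $k/4$ to $\mu$, and hence at least $e^{-4/\kappa}k/4$ to the first expression in (2). So $\sigma^2\ge c_\kappa d$ for some $c_\kappa>0$, and (1) gives $O(d^{-1/2})$. This is again a contradiction. ∎

### A.3 Proof of Proposition 1

We begin with a remark that is also used later. For fixed $n$ and $M$, each $p_k^\star$ is the expectation of a bounded continuous function of the jumps. We may therefore use jump laws with atoms, and then replace each atom by a Gamma density of small variance.

Put $\lambda=\min\{M,\log(4/\varepsilon)\}$ and mark each component independently with probability $\lambda/M$. The number $B$ of marks is zero with probability at most $\varepsilon/4$. Let $V_1,\dots,V_M$ be independent and uniform on $(0,1)$. An unmarked component receives the jump $n^{V_i}$. A marked one receives $n^{2-Y_i/M}$, where the $Y_i$ are i.i.d. on $\{1,\dots,M\}$ with law determined by
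$$1-\Big\{1-\frac\lambda M\Pr(Y_1\le j)\Big\}^M=\Pr(B\ge1)\Pr(J\le j).$$
Given $B\ge1$, the smallest marked $Y_i$ has the law of $J$, and we take it as $J$. On $\{B=0\}$ we draw $J$ independently.

Let $n\to\infty$ on $\{B\ge1\}$. Then $nw_i\to\infty$ for marked components and for those with $V_i>1-J/M$. For the others $nw_i\to0$ almost surely. So $K$ converges in probability to a variable within $B$ of $\#\{i:V_i>1-J/M\}$, which is $\mathrm{Bin}(M,J/M)$ given $J$.

By Markov's and Chebyshev's inequalities, outside an event of total probability $3\varepsilon/4$ this limit differs from $J$ by at most
$$4\lambda/\varepsilon+2\sqrt{J(1-J/M)/\varepsilon}.$$
The remaining $\varepsilon/4$ covers finite $n$ and the smoothing. ∎

### A.4 Proof of Theorem 2

*The variational problem.* We have $\ell_\beta(g)\le1-g$ and $V_\beta\ge(1-\beta)V_0$. For $0<g\le1-f$,
$$V_0(f,g)\ge V_0(f,1-f)=3(1-f)+\frac1{1-f}-3\ge2\sqrt3-3,$$
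with equality at $g=1-f=1/\sqrt3$. This gives $v(0)$ and the lower bound on $v(\beta)$. Taking $g=1/2$ and $f$ small shows that $v(\beta)<1-\beta$.

Since $\inf_fV_\beta(f,g)\to1-\beta$ as $g\to0$, the infimum (4) is attained, at a point with $f>0$ and $0<g<1$. There $f=\ell_\beta(g)$, because $V_\beta$ is strictly decreasing in $g$.

*Choice of $a$.* Let $f$ and $g$ now be the limits of Appendix A.1. By (A.3),
$$\frac{\operatorname{Var}W}k\to Q=1-g+a^2g+\frac\beta{1-\beta}(1-g+ag)^2 .$$
We choose $a$ so that $D>0$ and $V:=D^2/Q\ge v(\beta)$.

If $g=0$ take $a=0$, and if $f=0$ take $a=1$. In both cases
$$D=1,\qquad V=1-\beta.\tag{A.8}$$
Otherwise put
$$f'=\min\Big\{f,\frac{g(1-\beta)}{1-\beta g}\Big\},\qquad u=1-\beta(1-f'),\qquad a=1-\frac{f'}{gu}.$$
Then $0\le a\le1$, and $a=0$ whenever $f'<f$. So $D=1-g+a(g-f')$ in either case. Using $u-f'=(1-\beta)(1-f')$, we find
$$uD=1-2f'+f'^2/g-\beta(1-f')^2=V_\beta(f',g),$$
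$$u^2Q=(u-f')^2-f'^2+f'^2/g+\beta(1-\beta)(1-f')^2=V_\beta(f',g).$$
By Lemma 1, $V=V_\beta(f',g)\ge v(\beta)$, and $D>0$.

*Upper bound at a point.* The summands of $W$ are uniformly bounded, so $W/\sqrt{Qk}$ is asymptotically standard normal. Its second moment is bounded, hence $\mathbb EW^+\sim\sqrt{Qk/(2\pi)}$. Now (A.5) yields
$$\limsup\sqrt k\,\bar p\le(2\pi V)^{-1/2}.$$

*Upper bound on an interval.* Since $\bar p=O(k^{-1/2})$, along a subsequence $\Pr(X\ge k+z\sqrt k)$ converges locally uniformly to a nonincreasing Lipschitz function $H(z)$.

For any event $B$ and real $c$, we have $\mathbb E(W;B)\le\mathbb E(W-c)^++c\Pr(B)$. Take $c$ proportional to $\sqrt k$, pass to the limit and optimize. This gives
$$\limsup k^{-1/2}\,\mathbb E(W;X\ge k+z\sqrt k)\le\sqrt Q\,\phi\{\Phi^{-1}(H(z))\},$$
where the right side is zero if $H(z)\in\{0,1\}$.

Sum (A.4) over the integers in $[k+z_1\sqrt k,\,k+z_2\sqrt k)$. Shifting this interval by $j-1$ changes its probability by at most $j\bar p$, and $\bar p\sum_jj\theta_j=o(k)$. The error terms of (A.4) also sum to $o(k)$. Dividing by $k$ and using the reverse Fatou lemma,
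$$D\{H(z_1)-H(z_2)\}\le\sqrt Q\int_{z_1}^{z_2}\phi\{\Phi^{-1}(H(z))\}\,dz .$$
Thus $\Phi^{-1}\circ H$ is $V^{-1/2}$-Lipschitz on the interval $\{0<H<1\}$, which is therefore empty or the whole line. In both cases $H(-y)-H(y)\le2\Phi(y/\sqrt V)-1$.

As $\Pr(X\ne K)=o(k^{-1/2})$, both upper bounds hold for $K$.

*Attainment.* Let $(f,g)$ now be a minimizer in (4). Let each jump equal $s_1$ with probability $gk/M$ and $s_0$ otherwise, where
$$gk\,s_1+(M-gk)s_0=n,\qquad gk(1-e^{-s_1})+(M-gk)(1-e^{-s_0})=k.$$
A solution with $0<(M-gk)s_0<n/2$ exists eventually. Indeed, once the first equation is imposed, the left side of the second is below $k$ at the lower end of this range. By (3), it is above $k$ at the upper end.

Then $s_1\to\infty$, and the second equation gives
$$e^{-s_0}\to\rho:=\frac{1-\beta}{1-\beta g},\qquad \frac{(M-gk)s_0e^{-s_0}}k\to\ell_\beta(g)=f.$$
In particular $Ms_0=O(k)$ and $gks_1\sim n$.

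Write the number of jumps equal to $s_1$ as $gk+\zeta\sqrt k$. Then $\zeta$ is asymptotically normal with mean zero and variance $g(1-\beta g)$. Uniformly for bounded $\zeta$, we have $n/T=1-\zeta/(g\sqrt k)+o(k^{-1/2})$. Substituting into the definitions of Section 2,
$$\mu=k+(\rho-f/g)\,\zeta\sqrt k+o(\sqrt k),\qquad \sigma^2=(1-g)\rho\,k+o(k).$$
The two sources of variance add up to
$$(1-g)\rho+g(1-\beta g)(\rho-f/g)^2=V_\beta(f,g)=v(\beta).$$
Average (1) over $|\zeta|\le c$, pass to the limit, and let $c\to\infty$. This gives the matching lower bound at $k$ and, after summation, on the interval. Finally, replace the two atoms by Gamma densities as in Appendix A.3, changing the law of $K$ by at most $1/k$ in total variation. ∎

### A.5 Proof of Corollary 2

Let $p_\infty=\limsup_{M\to\infty}\sup_hp_k^\star$, with $k$ and $n$ fixed. By Theorems 1 and 2 and a diagonal argument, $p_\infty$ satisfies both the stated bound and the stated asymptotics.

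Given $h$ and $\Lambda$, draw each of $M$ jumps from $h$ with probability $\Lambda/M$, and uniformly on $(0,M^{-2})$ otherwise. Letting $M\to\infty$ gives
$$\sum_{j\ge1}e^{-\Lambda}\frac{\Lambda^j}{j!}\Pr(K=k\mid j\text{ jumps from }h)\le p_\infty.\tag{A.9}$$
For a completely random measure, apply (A.9) to the jumps above $\varepsilon$ and let $\varepsilon\to0$. This gives $p_k^\star\le p_\infty$.

If $M-1$ is Poisson$(\Lambda)$, then $\Pr(M=j)$ is $j/\Lambda$ times the weight in (A.9). For $0<\varepsilon\le1$ it follows that
$$p_k^\star\le(1+\varepsilon)p_\infty+\Pr\big(M\ge\max\{k,(1+\varepsilon)\Lambda\}\big)\le(1+\varepsilon)p_\infty+\frac8{\varepsilon^2k},$$
where we used $\mathbb E(M-\Lambda)^2=\Lambda+1$. These bounds are uniform, so they pass to mixtures. That includes the Negative Binomial case.

For sharpness, fix $k$ and $n$ and let $M\to\infty$ in the two-point construction with $\beta=0$. Along a subsequence, the law of $K$ converges to the one generated by a Poisson$(gk)$ number of equal jumps together with a fixed positive diffuse mass. The limit is unchanged if the number of jumps is shifted Poisson with $\Lambda=M$. It is also unchanged for the completely random measure whose intensity is $M$ times the two-point law, plus a vanishing multiple of the Gamma intensity. Theorem 2 and a diagonal argument finish the proof. ∎

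### A.6 Proof of Proposition 2

The mean of $K$ is continuous in $\gamma$. It tends to $1$ as $\gamma\to0$ and to $M\{1-(1-1/M)^n\}$ as $\gamma\to\infty$. Hence some $\gamma$ gives $\mathbb EK=k$.

We use the real-roots method of Harper (1967). After $i$ observations, each empty component is chosen next with probability $c_i=\gamma/(M\gamma+i)<1/M$. The generating function $G_i$ of the number of empty components therefore satisfies $G_1(x)=x^{M-1}$ and, for $x<1$,
$$G_{i+1}=G_i+c_i(1-x)G_i'=c_i(1-x)^{1+1/c_i}\big\{(1-x)^{-1/c_i}G_i\big\}'.$$
The function in braces vanishes at $-\infty$. By Rolle's theorem and induction, each $G_i$ has all its $M-1$ zeros in $(-\infty,0]$.

So $K$ is distributed as a sum of $M$ independent Bernoulli variables, one of them equal to $1$. Its variance is at most $k-k^2/M$. The variance of such a sum is also at most the distance from its mean to either end of its support, hence at most $d$.

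By Chebyshev's inequality, the set $\{|K-k|<2\sqrt d\}$ has probability at least $3/4$, and it contains at most $5\sqrt d$ values of $K$. An integer mean of a Bernoulli sum is a mode (Darroch, 1964). Therefore $p_k^\star\ge3/(20\sqrt d)>1/(7\sqrt d)$. ∎

### A.7 Proof of Theorem 3

Truncation and rescaling preserve $\mathcal U$. So in the model of Appendix A.1, the function $\nu(s)=m\,s\,\tilde h(s)$ is unimodal. By (A.8), the upper bounds follow once we show that $fg=0$. Suppose instead that $f>0$ and $g>0$.

We have $\int\nu(s)e^{-t_0s}ds\sim fk$. By (A.2), for a large constant $c_1$ the range $s>c_1$ contributes at most $fk/3$. Hence eventually $\nu\ge fk/3$ at some point of $(0,c_1]$.

Put $L'=2n/(gk)$. Markov's inequality gives $m\Pr(S_1>L')\le gk/2$, so eventually $\int_L^{L'}\nu(s)\,ds/s\ge gk/3$. Since $\log(L'/L)\sim\log\log(n/k)$, we have $\nu\ge gk/\{4\log\log(n/k)\}$ at some point of $[L,L']$.

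By unimodality, this last bound eventually holds on all of $[c_1,L]$. Therefore
$$\frac{\mathbb EA(t_0)}k\ge(1-e^{-t_0c_1})\,\frac{g\,\log(L/c_1)}{4\log\log(n/k)}\to\infty,$$
which contradicts (A.2).

For attainment, note that Proposition 2 applies eventually under (3). It gives a Bernoulli sum with mean $k$ and variance at most $k(1-k/M)$. The variance diverges by Theorem 1. The central and local limit theorems for Bernoulli sums with diverging variance (see Pitman, 1997) now give the matching lower bounds. ∎
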